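# On the Convergence Rate of Count-Based n-gram Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many smoothing methods compute the probability of an $n$-gram from its count and the counts of its sub-grams. For each source there is a best rule of this kind, given by a Good-Turing-type ratio of unknown expectations. We determine how closely its log loss can be matched from $m$ independent $n$-grams, for fixed $n$ and vocabulary size between $m$ and a fixed power of $m$. For any union-closed family of sub-grams, we give a PAC-style bound on the excess loss in terms of the number of statistically distinguishable count vectors in the sample. For estimating the joint distribution, its worst case is optimal up to a factor $m^{o(1)}$. With the counts used by interpolated backoff models, the optimal regret is $m^{-1/4+o(1)}$ for bigrams and $m^{-1/48+o(1)}$ for trigrams, and it does not tend to zero for $n\ge4$. These rates hold both for the joint distribution and for next-word prediction.

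## 1 INTRODUCTION

Good [9] showed how to correct the count of a word using the frequencies of frequencies. McAllester and Schapire [14] gave distribution-free confidence intervals for the resulting estimates. In both papers, the sample says nothing about an object beyond its own count. Language models use more: an unseen bigram made of two common words should not be treated like one made of two rare words. Church and Gale [5] therefore apply the Good-Turing formula within buckets determined by unigram counts. Interpolated models [13] mix relative frequencies of several orders, with weights that depend on the count of the history.

Suppose an oracle knows the source and chooses the best function from counts to probabilities. Can an estimator that sees only the sample do nearly as well on every source? We show that the excess log loss, or *regret*, is governed by a quantity $D(S)$ that can be read off the sample. Roughly, $D(S)$ is the number of different count vectors in $S$ after each count is rounded to its standard deviation. Regret $m^{\varepsilon}D(S)/m$ is achievable for every fixed $\varepsilon>0$. The optimal worst-case rates, up to a factor $m^{o(1)}$, are as follows.

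| Model | Counts available to the rule | Regret |
|---|---|---|
| unigram | $w$ | $m^{-2/3}$ |
| bigram | $vw,\ v,\ w$ | $m^{-1/4}$ |
| backoff trigram | $uvw,\ uv,\ vw,\ v,\ w$ | $m^{-1/48}$ |
| backoff $n$-gram, $n\ge4$ | suffixes of the $n$-gram and of its history | does not vanish |
| $n$-gram, $n\ge3$ | all sub-grams | does not vanish |

The first row is not new. Orlitsky and Suresh [15] introduced competitive analysis of Good-Turing estimators, building on Acharya et al. [1]. Han et al. [11] obtained the optimal exponent $2/3$, even against a stronger oracle. Hao and Orlitsky [12] gave unigram bounds in terms of the number of distinct counts. Falahatgar et al. [6] studied competitive $n$-gram smoothing against oracles of a different kind, and Feldman et al. [7] analyzed Good-Turing estimates on regions selected by the sample. To our knowledge, the other rows were not known.

The difficulty for $n\ge2$ is dependence. Many $n$-grams share one sub-gram count, so a few random numbers can control a whole bucket of them. Holding out data does not by itself help, because the oracle uses the counts of the entire sample.

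Our results have three limitations. The $n$-grams are drawn independently, as the objects in [14] are, from a vocabulary of polynomial size. The estimator is not claimed to be computationally efficient. Finally, rules that use other statistics, such as Katz's normalizing weights or Kneser-Ney continuation counts, lie outside the benchmark.

## 2 COUNT-BASED RULES

Let $V$ be a finite vocabulary and $P$ an unknown distribution on $X=V^n$. The sample $S$ consists of $m$ independent draws from $P$, called *tokens*. As in [14], the notation $\forall^\delta S$ means "with probability at least $1-\delta$". Here the probability includes the estimator's coins.

A *view* is a set of positions $J\subseteq[n]$. A *fiber* of $J$ is a set of the form $\{x:x_J=z_J\}$. The count $c_J(x)$ is the number of tokens $z$ with $z_J=x_J$. We fix a family $\mathcal F$ of $d$ views that contains $\emptyset$ and $[n]$ and is closed under unions. The main example is the *backoff family* $\mathcal B_n$, consisting of $\emptyset$ and the intervals that end at $n-1$ or $n$.

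We also fix a *history view* $\Gamma\in\mathcal F$. It is $\emptyset$ for estimating $P$ itself and $[n-1]$ for next-word prediction. Its fibers are called *rows*, and $P(x_\Gamma)$ is the probability of the row of $x$. For $q:X\to[0,\infty)$ define
$$\operatorname{Loss}(q)=\sum_x \operatorname{kl}\big(P(x),\,P(x_\Gamma)q(x)\big),\qquad \operatorname{kl}(a,a')=a\ln\frac a{a'}-a+a' .$$
If $q$ sums to one on each row, this is the usual excess cross-entropy. Normalizing the rows never increases the loss. We will use the inequality $\operatorname{kl}(a,a')\ge(\sqrt a-\sqrt{a'})^2$.

A *count-based rule* sets $q(x)=f\big((c_J(x))_{J\in\mathcal F}\big)$. The function $f$ may depend on $P$ and $m$, but not on $S$. The optimal regret is
$$R_m=\inf_{\hat q}\ \sup_P\ \Big(\mathbb E\operatorname{Loss}(\hat q)-\inf_f\mathbb E\operatorname{Loss}(f)\Big),$$
where $\hat q$ ranges over all estimators.

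Since $\mathcal F$ is closed under unions, any two $n$-grams have a largest view in $\mathcal F$ on which they agree. Let $A_J(x)$ be the set of $z$ for which this view is $J$, and let $Y_J(x)$ be the number of tokens in $A_J(x)$. For each $x$ these sets partition $X$, and $c_J=\sum_{I\supseteq J}Y_I$. This relation is invertible, so a rule is equally a function of $Y(x)=(Y_J(x))_{J\in\mathcal F}$. The following is the calculation of Good [9] and Robbins [16] in our setting.

**Theorem 1** *The expected loss is minimized by*
$$f^*(y)=\frac{\sum_xP(x)\Pr[Y(x)=y]}{\sum_xP(x_\Gamma)\Pr[Y(x)=y]},$$
*with $0/0=0$. If $k=y_{[n]}$, the numerator is $\frac{k+1}{m+1}$ times the expected number of $n$-grams whose vector, in a sample of size $m+1$, is $y$ with $k$ replaced by $k+1$.*

**Proof:** Up to a constant, the expected loss is $\sum_y\big(a'_yf(y)-a_y\ln f(y)\big)$, where $a_y$ and $a'_y$ are the numerator and denominator above. Minimize each term. For the second claim, the vector $Y(x)$ is multinomial. Raising both $m$ and $k$ by one multiplies its probability by $(m+1)P(x)/(k+1)$. ∎

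The *cell* of $x$ is the vector $\big(\lfloor\sqrt{Y_J(x)}\rfloor\big)_{J\in\mathcal F}$. Let $D(S)$ be the number of different cells among the tokens of $S$. Let $D_m$ be its maximum over samples of size $m$.

One identity will be used several times. Consider $n$-grams that all agree on a view $K\in\mathcal F$, their *core*. Call a view *inner* if it is contained in $K$, and *outer* otherwise. Let $I^\circ$ be the largest view of $\mathcal F$ contained in $I\cap K$. For inner $J$, let $B_J$ be the set of $z$ whose largest inner view of agreement with the core is $J$. Then for every $x$ with this core,
$$B_J=A_J(x)\ \sqcup\bigsqcup_{I\text{ outer},\ I^\circ=J}A_I(x).\tag{1}$$
The left side does not depend on $x$.

## 3 CONVERGENCE TO THE BEST RULE

**Theorem 2** *Fix $n,\mathcal F,\Gamma$, $b\ge1$ and $0<\varepsilon\le1$. There is a randomized estimator $\hat q$, normalized on rows, such that for all sufficiently large $m$, all $|V|\le m^b$, all $P$, and $\delta=m^{-b}$,*
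$$\forall^\delta S\qquad \operatorname{Loss}(\hat q)\le\operatorname{Loss}(f^*)+\frac{m^\varepsilon D(S)}m .$$
*Moreover, $\operatorname{Loss}(\hat q)=O(\ln m)$ always. Hence $R_m\le m^{o(1)}D_m/m$.*

The idea is to group $n$-grams into classes on which the logarithm of the best rule is nearly a polynomial in the counts. Fitting such a polynomial requires only a few moments of $P$, for which we construct confidence intervals. The fit can be ill-conditioned when a few fibers dominate a class, so we split those fibers off. The randomness in a small block of the sample then makes the fit well-conditioned.

**Conventions.** Put
$$\ell=\ln m,\qquad \tau=m^{-\varepsilon/(d+15)},\qquad \gamma=m^{-(n+1)b-2}.$$
Fix a constant integer $L$ with $\tau^{L/3}\le\gamma$. Constants $c,C$ may depend on $n,b,\varepsilon$. We take $m$ large, so that any fixed power of $\ell$ is below any fixed positive power of $1/\tau$. A quantity is *negligible* if it decays faster than every power of $m$.

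Let $\lambda_x=mP(x)$, let $\nu_x$ be the $\lambda$-mass of the row of $x$, and let $\mu_J(x)=\lambda(A_J(x))$. Up to a term independent of $q$, the quantity $m\operatorname{Loss}(q)$ equals
$$\Phi(\lambda,q)=\sum_x\big(\nu_xq(x)-\lambda_x\ln q(x)\big).$$
A term of this sum is nonnegative when $q(x)\le1$.

We compute probabilities with a Poisson$(m)$ sample size, so that the counts of different $n$-grams are independent. The size equals $m$ with probability at least $1/(3\sqrt m)$. Negligible events therefore remain negligible at fixed size, and we need consider only outcomes with $|S|=m$.

**Blocks and classes.** Let $T=\lceil\ell^2\rceil$. Place each token independently in one of the *blocks* $H_1,\dots,H_T$, with probability $\tau$ each, and otherwise in $S_0$. A superscript on $Y$ indicates which subsample is counted. By the Chernoff bound, a Poisson variable satisfies
$$\Pr\big[|\sqrt Y-\sqrt{\mathbb EY}|\ge\ell\big]\le2e^{-\ell^2}.$$
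So outside a negligible event, no such deviation occurs for any $Y_J(x)$ in any of $S$, $S_0$, $H_i$, $S\setminus H_i$. We then call the counts *typical*.

A view $J$ is *small* for $x$ if $\tau Y^{S_0}_J(x)\le1/(4d)$, and *large* otherwise. For typical $S_0$, small views have $\tau\mu_J(x)\le1/(3d)$ and large views have $\tau\mu_J(x)\ge1/(5d)$.

A block *hits* $x$ if it has a token in $A_J(x)$ for some small $J$. We *assign* $x$ to the first block that does not hit it. Given typical $S_0$, the blocks hit $x$ independently, each with probability at most $1/3$. So every $x$ is assigned, outside a negligible event.

Fix a block $H=H_i$, and let $R=S\setminus H$, with its division into blocks. The *candidates* for $H$ are the $n$-grams hit by every earlier block. Two candidates are in the same *class* if they have

- the same small views,
- the same $Y^R_J$ for each small $J$, and
- the same $\lfloor\sqrt{Y^R_J/\tau}\rfloor$ for each large $J$.

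Classes are determined by $R$ and so are independent of $H$. The *assigned members* of a class are those not hit by $H$. For small $J$, they all have the same $Y_J$.

Let $x_0$ be the first member of a class, in a fixed order. For large $J$ put
$$y_J=\frac{Y_J^R(x_0)}{1-\tau},\qquad \sigma_J=\sqrt{\tau y_J},\qquad t_J(x)=\frac{Y_J(x)-y_J}{\sigma_J}.$$
Note that $\sigma_J^2\ge1/(4d)$. If $R$ and $S_0$ are typical, each member $x$ has $Y_J^R(x)=(1-\tau)y_J+O(\sigma_J)$ and $\mu_J(x)=y_J+O(\ell\sqrt{y_J})$. Hence
$$t_J(x)=O(1)+(1+o(1))\,\frac{Y^H_J(x)-\tau\mu_J(x)}{\sqrt{\tau\mu_J(x)}},\tag{2}$$
where the $O(1)$ and $o(1)$ terms do not depend on $H$. For typical counts, $|t_J(x)|\le C\ell^2$.

Call $q:X\to[\gamma/(2m),1]$ *smooth* if, on the assigned members of each class, $\ln q$ is within $\gamma$ of a polynomial in $t$ that has degree at most $L$ and oscillation at most $\tau^{1/3}$ there. Define
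$$\pi_y(z)=\prod_Je^{-\mu_J(z)}\frac{\mu_J(z)^{y_J}}{y_J!},\qquad q^\circ(x)=\frac{\sum_z(\lambda_z+\gamma)\,\pi_{Y(x)}(z)}{\sum_z(\nu_z+\gamma)\,\pi_{Y(x)}(z)} .$$

**Lemma 3** *Outside a negligible event, $q^\circ$ is smooth. Also, at sample size $m$ we have $\Phi(\lambda,q^\circ)\le\Phi(\lambda,f^*)+1$ with probability at least $1-m^{-b-2}$.*

**Proof:** At size $m$, the probability $\Pr[Y(z)=y]$ is a constant multiple of $\pi_y(z)$. Since $\lambda_z\le\nu_z$, it follows that $f^*\le q^\circ\le1$. Thus
$$\Phi(\lambda,q^\circ)-\Phi(\lambda,f^*)\le\sum_x\nu_x\big(q^\circ(x)-f^*(Y(x))\big).$$
The right side is nonnegative and has expectation at most $\gamma|X|$. Markov's inequality gives the second claim.

For the first claim, clearly $q^\circ\ge\gamma/(2m)$. There are at most $(m+1)^d$ possible vectors. So outside a negligible event, $\pi_{Y(x)}(x)\ge e^{-\ell^{3/2}}$ for every $x$.

Fix a class. Discard from both sums defining $q^\circ$ every $z$ with $|\sqrt{\mu_J(z)}-\sqrt{y_J}|>2\ell$ for some large $J$. For assigned members $x$, such a $z$ has $\pi_{Y(x)}(z)\le e^{-\ell^2}$. So $\ln q^\circ(x)$ changes negligibly.

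For the remaining $z$, the number $\pi_{Y(x)}(z)$ is the product of a factor depending only on $x$, a factor depending only on $z$, and $e^{t(x)\cdot\xi(z)}$, where
$$\xi_J(z)=\sigma_J\ln\frac{\mu_J(z)}{y_J}=O(\ell\sqrt\tau).$$
Up to a constant and a negligible error, therefore,
$$\ln q^\circ(x)=\ln\mathbb E_1e^{t(x)\cdot\xi}-\ln\mathbb E_2e^{t(x)\cdot\xi}$$
for two distributions of $\xi$ that do not depend on $x$. Here $|t\cdot\xi|\le\tau^{2/5}$.

Each function $s\mapsto\ln\mathbb E_ie^{s\,t\cdot\xi}$ is analytic and bounded by $1$ for $|s|\le\tau^{-2/5}/4$. Its $j$th Taylor coefficient is a homogeneous polynomial of degree $j$ in $t$. By Cauchy's estimate, this coefficient is at most $(4\tau^{2/5})^j$ in absolute value. Truncating at degree $L$ and setting $s=1$ proves smoothness. ∎

**Confidence intervals.** Split $H$ into $H'$ and $H''$ by fair coins, and let $\mathbb E'$ denote the average over these coins alone. For a class and a monomial $t^r$ of degree at most $L^2$, let $g(x)$ be
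$$\prod_{J\text{ small}}(-1)^{Y_J^{H'}(x)}\prod_{J\text{ large}}\frac{\partial^{r_J}}{\partial s^{r_J}}\Big[e^{s(Y_J^R(x)-y_J)/\sigma_J}\big(2e^{s/\sigma_J}-1\big)^{Y^{H'}_J(x)}\Big]_{s=0},$$
clipped to $[-1/\tau,1/\tau]$. The alternating sign is the device of Good and Toulmin [10]. For typical counts,
$$\big|\mathbb E'g(x)-\mathbf 1[H\text{ does not hit }x]\;t(x)^r\big|\le\gamma.\tag{3}$$

To see this, note that the variables $Y_J^{H'}(x)$ are independent binomials under $\mathbb E'$, and $\mathbb E\,(2a-1)^{\mathrm{Bin}(y,1/2)}=a^y$. So the difference in (3) is zero before clipping. Since $\ln(2e^s-1)=2s+O(s^2)$, the factor for a large view is at most
$$C\Big(1+\frac{|Y_J^R+2Y_J^{H'}-y_J|}{\sigma_J}+\frac{Y_J^{H'}}{\sigma_J^2}\Big)^{r_J}$$
in absolute value. This is always $m^{O(1)}$, and by Hoeffding's inequality it is $\ell^{O(1)}$ for all but a negligible fraction of the coin outcomes. So clipping has a negligible effect.

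Call a nonempty set *simple* if it can be obtained from a class by at most $\tau^{-1/2}$ operations. An operation keeps or discards either the members in one fiber, or the members whose row contains at most a given number of current members. Let $N(F)$ be the largest number of members of $F$ in one row.

For simple $F$, let $\kappa(z,x)$ be either $\mathbf 1[z=x]$ or $\mathbf 1[z_\Gamma=x_\Gamma]/N(F)$. Put
$$u(z)=\sum_{x\in F}\kappa(z,x)g(x),\qquad v(z)=\sum_{x\in F}\kappa(z,x),\qquad W=\sum_{z\in H}v(z).$$
Then $v\le1$ and $|u|\le v/\tau$.

Call a class *occupied* if it contains a token of its block. Let $k$ be the number of occupied classes, over all blocks. Let $U$ be the set of assigned members of the unoccupied classes.

**Lemma 4** *Outside a negligible event, for every block, simple set, monomial and choice of $\kappa$,*
$$\Big|\sum_z\lambda_z\,\mathbb E'u(z)-\frac2\tau\,\mathbb E'\sum_{z\in H''}u(z)\Big|\le9\tau^{-3}\sqrt{1+W}.\tag{4}$$
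*Furthermore,*
$$\lambda(U)\le\tau^{-2}(1+k).\tag{5}$$

**Proof:** Condition on $R$. Given $H'$, the function $u$ is fixed and $H''$ is Poisson with intensity $\tau\lambda/2$. So for $|\theta|\le\tau/2$,
$$\mathbb E\Big[\prod_{z\in H''}(1+\theta u(z))\ \Big|\ H'\Big]=\exp\Big(\frac{\theta\tau}2\sum_z\lambda_zu(z)\Big).$$
Let $\Delta=\sum_{z\in H''}u(z)-\frac\tau2\sum_z\lambda_zu(z)$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we get $\mathbb E\exp(\theta\Delta-\theta^2W/\tau^2)\le1$. By Jensen's inequality, the same holds with $\mathbb E'\Delta$ in place of $\Delta$. Hence
$$\theta\,\mathbb E'\Delta\le\theta^2W/\tau^2+1/\tau$$
except with probability $e^{-1/\tau}$.

There are only $\exp(O(\ell\tau^{-1/2}))$ simple sets. We may therefore take a union bound over all cases and over $\theta=\pm\tau2^{-j}$ for $1\le j\le2\ell$. Choosing $2^j$ between $2\sqrt{1+W}$ and $4\sqrt{1+W}$ gives (4).

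For (5), the classes $Z$ of a block are occupied independently, with probabilities $1-e^{-\tau\lambda(Z)}$. Outside a negligible event, every class with $\tau\lambda(Z)\ge\ell^2$ is occupied, and the Chernoff bound gives $\sum_Z\min\{1,\tau\lambda(Z)\}\le C(k+\ell^2)$. So the unoccupied classes of the block have mass at most $C\ell^2(k+\ell^2)/\tau$. Sum over the blocks. ∎

**The estimator.** Call a vector $\lambda'\ge0$ of total mass $m$ *plausible* if it satisfies (4) and (5) in place of $\lambda$. Choose $q\in[\gamma/(2m),4]^X$ to minimize
$$\sup_{\lambda'\text{ plausible},\ q'\text{ smooth}}\big(\Phi(\lambda',q)-\Phi(\lambda',q')\big).\tag{6}$$
Take $q$ constant if nothing is plausible. Normalize each row to obtain $\hat q$.

To bound the minimum of (6), it suffices to exhibit one good $q$, and this $q$ may depend on the true $\lambda$. We begin with a greedy decomposition of the kind used for sunflower lemmas [2].

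**Lemma 5** *Given $R$ and $\lambda$, each class can be partitioned into $\ell^{O(1)}$ simple sets, called parts. Each part $F$ has a core such that:*

*(a) Every row meeting $F$ contains more than $\tau N(F)$ members of $F$.*

*(b) For each weight $w\in\{\lambda,\nu\}$ with $w(F)>1$, no fiber of an outer view contains more than a fraction $\ell^{-2}$ of $w(F)$.*

**Proof:** Start with the class and core $K=\emptyset$, and alternate two steps until both properties hold. First, remove as one set all the rows that violate (a). Second, if a fiber of a view $I$ violates (b), remove the members in it.

The second step multiplies a weight by at most $1-\ell^{-2}$, and the weights are at most $m|X|$. So there are $O(\ell^3)$ rounds. Treat each removed set recursively, with core $K$ for the first step and $K\cup I$ for the second. Each level enlarges the core or multiplies $N$ by at most $\tau$, so the depth is bounded by a constant. ∎

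The next argument uses the following form of Hölder's inequality.

**Theorem 6 (Finner [8])** *Let $Z_x$ be finitely many nonnegative functions of a finite family of independent variables. Let $\alpha_x\ge0$, and suppose that for each variable the sum of $\alpha_x$ over the functions depending on it is at most one. Then $\mathbb E\prod_xZ_x^{\alpha_x}\le\prod_x(\mathbb EZ_x)^{\alpha_x}$.*

For a part $F$, let $E$ be its set of assigned members, and write
$$\operatorname{rms}(\phi)^2=\frac1{\nu(E)}\sum_{x\in E}\nu_x\,\phi(x)^2 .$$
An *outer polynomial* is a polynomial in the variables $t_I(x)$ with $I$ large and outer. Its norm $\|\phi\|$ is the sum of the absolute values of its coefficients.

**Lemma 7** *Outside a negligible event, every part with $\nu(F)>1$ and $E\ne\emptyset$ satisfies*
$$\nu(E)\ge\nu(F)/3,\qquad 1+\lambda(E)\ge(1+\lambda(F))/3,$$
*and $\operatorname{rms}(\phi)\ge c\|\phi\|$ for every outer polynomial of degree at most $L^2$.*

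**Proof:** Condition on typical $R$ and $S_0$. Suppose $J$ is inner and small, and $I$ is outer with $I^\circ=J$. Let $s$ be the number of tokens of $S_0$ in $B_J$, and average over $x\in F$ with weights $\nu$. By (b), the average of $Y_I^{S_0}$ is at most $s/\ell^2$. By (1), the average of $Y_J^{S_0}$ is at least $s(1-d/\ell^2)$. All members have the same small views, so $I$ is small too.

Thus a token of $H$ in $B_J$ would hit every member of $F$. If $E\ne\emptyset$, it follows that $E$ equals
$$E_0=\{x\in F:\ Y^H_I(x)=0\text{ for all small outer }I\}.$$

Now suppose that each $x\in F$ has an event of probability at least $p$ that depends only on its outer counts in $H$. Let $w$ be a weight to which (b) applies, normalized so that $w(F)=1$. The count of any one $n$-gram affects events of total weight at most $d/\ell^2$. Apply Theorem 6 with $\alpha_x=w_x\ell^2/d$, taking $Z_x=1/e$ on the event and $Z_x=1$ off it. Since $\mathbb EZ_x\le e^{-0.6p}$, Markov's inequality gives
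$$\Pr[\text{the events that occur have total weight}\le p/2]\le e^{-p\ell^2/(10d)}.\tag{7}$$
The events $x\in E_0$, with $p=2/3$, give the first two claims. The second is trivial if $\lambda(F)\le1$.

For the last claim, fix $\phi$ with $\|\phi\|=1$. By (2), the coordinates of $t(x)$ are independent standardized Poisson variables, up to bounded shifts and scalings. The Poisson means are at least $1/(5d)$. Together with their Gaussian limits, these laws form a compact family on which all moments are continuous, and each has infinite support. Hence $\mathbb E\phi(x)^2\ge c$ and $\mathbb E\phi(x)^4\le C$.

By the Paley-Zygmund inequality, $|\phi(x)|\ge c$ with probability at least $c$. This event is independent of the event $x\in E_0$. By (7), outside a negligible event both hold on a constant fraction of $\nu(F)$. Finally, take a union bound over a net of the unit sphere with mesh $\ell^{-3L^2}$. The net has $\ell^{O(1)}$ points, and it suffices because $|t_I|\le C\ell^2$. ∎

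Let $\Phi_E$ denote the sum $\Phi$ restricted to $E$.

**Lemma 8** *Outside a negligible event, for every part there is $q:E\to[\gamma/(2m),4]$ such that*
$$\Phi_E(\lambda',q)-\Phi_E(\lambda',q')\le\tau^{-12}$$
*for all plausible $\lambda'$ and all smooth $q'$.*

**Proof:** Assume $E\neq\emptyset$. Write $N=N(F)$, and let $\nu'$ be the row masses of $\lambda'$. The part does not depend on $H$, so the Chernoff bound gives $W\le C(\ell^2+\sum_z\lambda_zv(z))$. The last sum is $\lambda(F)$ or $\nu(F)/N$, according to the choice of $\kappa$.

Both $\lambda$ and $\lambda'$ satisfy (4). Together with (3), this gives, for polynomials of degree at most $L^2$,
$$\begin{aligned}
\Big|\sum_E(\lambda'_x-\lambda_x)\phi(x)\Big|&\le C\ell\tau^{-3}\sqrt{1+\lambda(F)}\;\|\phi\|,\\
\Big|\sum_E(\nu'_x-\nu_x)\phi(x)\Big|&\le C\ell\tau^{-3}\sqrt{N^2+N\nu(F)}\;\|\phi\|.
\end{aligned}\tag{8}$$
Also, (a) implies
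$$\nu(F)\ge\tau N\lambda(F).\tag{9}$$

Suppose first that $\nu(F)\le\tau^{-10}N$. Taking $\phi=1$ in (8) and using (9) gives $\nu'(E)\le2\tau^{-10}N$ and $\lambda'(E)\le2\tau^{-11}$. So $q=1/N$ has $\Phi_E(\lambda',q)\le\tau^{-12}$, while $\Phi_E(\lambda',q')\ge0$.

Now suppose $\nu(F)>\tau^{-10}N$, and put $M=1+\lambda(E)$. By Lemma 7, for outer polynomials the two bounds in (8) are at most
$$\tau^{-4}\sqrt M\operatorname{rms}(\phi)\qquad\text{and}\qquad\tau^{-4}\sqrt{N\nu(E)}\operatorname{rms}(\phi).\tag{10}$$

Let $\mathcal K$ be the convex set of outer polynomials of degree at most $L$ with oscillation at most $\tau^{1/3}$ on $E$. By (1), each inner variable is an affine function of the outer variables on $E$. So $\ln q'$ is within $\gamma$ of some $p\in\mathcal K$. Replacing $q'$ by $e^p$ changes $\Phi_E$ by $O(1)$.

Let $p_0$ minimize
$$\sum_{x\in E}\Big(\nu_xe^{p(x)}-\Big(\lambda_x+\frac{\nu_x}{\nu(E)}\Big)p(x)\Big)$$
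over $\mathcal K$, and take $q=e^{p_0}$. Optimality under adding constants gives $\sum_E\nu_xq(x)=M$. So $q$ is within a factor of two of $M/\nu(E)$, and it lies in the required range.

Put $h=p-p_0$ and $s=\operatorname{rms}(e^h-1)$. Then $|h|\le C\ell$, and $h$ has oscillation at most one. First-order optimality of $p_0$ gives
$$\begin{aligned}
\Phi_E(\lambda',q)-\Phi_E(\lambda',e^p)\le{}&-\sum_E\nu_xq\,(e^h-1-h)+\operatorname{rms}(h)\\
&+\sum_E(\lambda'_x-\lambda_x)h+\sum_E(\nu'_x-\nu_x)(q-e^p).
\end{aligned}\tag{11}$$
By (10), the third term is at most $\tau^{-4}\sqrt M\operatorname{rms}(h)$.

For the fourth term, expand both exponentials to order $L$ about their values at one point of $E$. This shows that $q-e^p$ is within $O(\gamma)$ of an outer polynomial of degree at most $L^2$. By (10), the term is at most
$$2\tau^{-4}Ms\sqrt{N/\nu(E)}+O(1)\ \le\ Cs\min\big\{\tau^{-9/2}\sqrt M,\ \tau M\big\}+O(1).$$
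The two bounds in the minimum follow from Lemma 7, (9) and $\nu(F)>\tau^{-10}N$.

If $|h|\le2$ throughout $E$, the first term of (11) is at most $-cMs^2$, and $\operatorname{rms}(h)\le Cs$. The total is then at most
$$-cMs^2+C\tau^{-9/2}\sqrt M\,s+O(1)=O(\tau^{-9}).$$
Otherwise $h$ has constant sign and $|h|\ge1$ throughout $E$. Then $s\ge c$, and the first term is at most $-cMs$, which absorbs the fourth. The total is at most
$$-cM+C\ell\tau^{-4}\sqrt M=O(\ell^2\tau^{-8}).$$
In both cases the lemma follows. ∎

**Proof of Theorem 2:** Use the function from Lemma 8 on each part of each occupied class, and use $q=\gamma$ on $U$. By (5), the value of (6) is then at most
$$\tau^{-13}k+C\ell\tau^{-2}(1+k)+1 .$$

It remains to bound $k$. Every occupied class contains a token of $S$. Fix that token's cell, the block, and the set of small views. For typical counts, each small coordinate of the class has at most $1/\tau$ possible values. For a large view, $\sqrt{Y^R_J}$ is within $2\ell$ of $\sqrt{(1-\tau)Y_J}$, which leaves $O(\ell/\sqrt\tau)$ possible values. Hence
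$$k\le T2^d\tau^{-d}D(S)\le\tau^{-d-1}D(S).$$
So the minimum of (6) is at most $\tau^{-d-15}D(S)-1=m^\varepsilon D(S)-1$.

The true $\lambda$ is plausible by Lemma 4, and $q^\circ$ is smooth by Lemma 3. The second claim of Lemma 3 now gives the high-probability bound. Finally, $\hat q\ge m^{-C}$ everywhere, so its loss is always $O(\ln m)$. ∎

## 4 A MATCHING LOWER BOUND

For the joint distribution, the worst case of Theorem 2 is optimal for every family of views, up to the factor $m^{o(1)}$.

**Theorem 9** *If $\Gamma=\emptyset$ and $m\le|V|\le m^b$, then for large $m$,*
$$R_m\ge\frac{c\,D_m}{m\,(\ln m)^{4d+4}} .$$

We use Assouad's method [3] in the following form, which applies to either history view.

**Lemma 10** *Let $\lambda$ have total mass in $[m/2,2m]$. Let $Q_1,Q_1',\dots,Q_N,Q_N'$ be disjoint sets. Suppose each pair $Q_i,Q_i'$ lies in one row and $1\le M_i=\lambda(Q_i)\le\lambda(Q_i')$. For uniform $\theta\in\{\pm1\}^N$, multiply $\lambda$ on $Q_i$ by $1+\theta_i/(8\sqrt{M_i})$. Let $Z_\theta$ be the resulting total mass and $P_\theta$ the normalized distribution. Then every estimator has average expected loss at least $cN/m$, for an absolute constant $c>0$.*

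**Proof:** Note that $m/4\le Z_\theta\le4m$. Since $\operatorname{kl}(a,a')\ge(\sqrt a-\sqrt{a'})^2$, the loss on $Q_i\cup Q_i'$ is at least the squared distance from the point $\big(\sqrt{P_\theta(Q_i)},\sqrt{P_\theta(Q_i')}\big)$ to a line through the origin. This line depends only on the estimate.

After multiplication by $\sqrt{Z_\theta}$, the two possibilities for the point are
$$\Big(\sqrt{M_i\pm\sqrt{M_i}/8},\ \sqrt{\lambda(Q_i')}\Big).$$
Their determinant is at least $\sqrt{\lambda(Q_i')}/8$, and each has length at most $2\sqrt{\lambda(Q_i')}$. So at least one of them is at distance $1/32$ or more from any line through the origin.

Flipping $\theta_i$ gives a distribution at relative entropy at most $1/(8Z_\theta)\le1/(2m)$. By Pinsker's inequality, the two laws of $S$ are within total variation $1/2$. Each pair therefore contributes $\Omega(1/m)$ to the average expected loss. ∎

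**Proof of Theorem 9:** Take a sample with $D_m$ cells, and choose one representative $n$-gram for each cell. A sample with counts $1,4,9,\dots$ shows that $D_m\ge cm^{1/3}$.

Round the count of each $n$-gram, independently and without bias, to a neighboring point of the grid $\{(j\ell^2)^2:j\ge0\}$. Call the result $\lambda$, and put
$$\varphi(x)=\big(\sqrt{\lambda(A_J(x))}\big)_{J\in\mathcal F}.$$
Rounding a count $y$ has variance at most $9\ell^4y$ and error at most $\ell^4+2\ell^2\sqrt y$. Each representative keeps positive mass with probability at least $\ell^{-4}$. By Bernstein's inequality, we can fix a rounding for which:

- the total mass lies in $[m/2,2m]$;
- every $\varphi(x)$ is within $C\ell^4$ of the original cell of $x$, in the maximum norm;
- at least $D_m/(2\ell^4)$ representatives keep positive mass.

Among these representatives, greedily select $2N\ge cD_m/\ell^{4d+4}$ whose points $\varphi(x)$ are more than $10\ell^4$ apart.

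Grow a ball around each selected point, as in [4]. Let $w_j$ be the $\lambda$-mass of the $n$-grams whose points lie within distance $2j\ell^2$ of it. Since $1\le w_j\le2m$, some $j\le2\ell^2$ satisfies $w_{j+1}\le(1+1/\ell)w_j$. Use the ball of radius $(2j+1)\ell^2$. The mass within $\ell^2$ of its boundary is then at most a fraction $1/\ell$ of its own mass.

Pair up the balls. Let $Q_i$ and $Q_i'$ be the sets of $n$-grams in the lighter and heavier ball of pair $i$. By Lemma 10, every estimator has average loss at least $cN/m$.

Now consider the following rule for $P_\theta$. It computes $\hat\varphi(x)=\sqrt{Y(x)Z_\theta/m}$. It rounds the $[n]$-coordinate to a multiple of $\ell^2$ and squares the result, to estimate $\lambda_x$. If $\hat\varphi(x)$ lies in the lighter ball of pair $i$, it multiplies by $1+\theta_i/(8\sqrt{M_i})$. Finally, it adds $\gamma$ and divides by $Z_\theta$.

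For any set $A$, the perturbation of $\lambda(A)$ is a sum of independent signs whose squared coefficients total at most $\lambda(A)$. So outside a negligible event in $(\theta,S)$, Hoeffding's and Chernoff's bounds give $\|\hat\varphi(x)-\varphi(x)\|_\infty\le C\ell$ for all $x$. The rule then recovers every $\lambda_x$. It applies the correct multiplier except within $\ell^2$ of a boundary.

A wrong multiplier near ball $i$ costs $O(\lambda_x/(M_im))$, so the total cost is $O(N/(\ell m))$. On the negligible event the loss is $m^{O(1)}$. The average regret is therefore at least $cN/m-O(N/(\ell m))$, and the theorem follows. ∎

## 5 EXACT EXPONENTS FOR BACKOFF MODELS

**Theorem 11** *Let $m\le|V|\le m^b$, and let $\Gamma\in\mathcal F$ be either history view. For large $m$,*
$$c\,m^{-\rho}\le R_m\le m^{-\rho+o(1)}$$
*in each of the following cases:*

1. *$\mathcal F$ is a chain $\emptyset=J_0\subsetneq\dots\subsetneq J_n=[n]$, and $\rho=(2/3)^n$.*
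2. *$\mathcal F=\mathcal B_2$, and $\rho=1/4$.*
3. *$\mathcal F=\mathcal B_3$, and $\rho=1/48$.*
4. *$\mathcal F=\mathcal B_n$ with $n\ge4$, and $\rho=0$.*
5. *$\mathcal F$ contains all subsets of $[n]$ with $n\ge3$, and $\rho=0$.*

By Theorem 2, the upper bounds reduce to counting cells. Divide the $n$-grams that occur in a sample into $\ell^{O(1)}$ groups. In each group, $m^{a_J}\le c_J(x)<2m^{a_J}$ for all $J$, with fixed exponents $a_J\ge0$ and $a_\emptyset=1$.

**Lemma 12** *For $K\in\mathcal F$, the members of a group with a given value of $x_K$ have at most $C\prod_{I\not\subseteq K}m^{a_I/2}$ different cells.*

**Proof:** We use downward induction on $K$. The case $K=[n]$ is trivial. Let $s_J$ be the number of tokens in $B_J$.

First consider the $x$ with $Y_I(x)\le s_{I^\circ}/(2d)$ for every outer $I$. Each outer coordinate of the cell has $O(m^{a_I/2})$ possible values. By (1), these coordinates determine each inner $Y_J$ to within $O(1+\sqrt{s_J})$, and $Y_J\ge s_J/2$. So they leave $O(1)$ choices for the inner coordinates.

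For any other $x$, there is an outer $I$ such that more than a fraction $1/(2d)$ of the tokens in $B_{I^\circ}$ agree with $x$ on $I$. This leaves at most $2d$ values of $x_I$. Apply the inductive hypothesis to $K\cup I$. ∎

**Proof of Theorem 11:** We begin with the upper bounds. Cases 4 and 5 follow from $D_m\le m$.

In the other cases, suppose a group has $m^{1-r}$ cells. We must show that $r\ge\rho-o(1)$, and we omit $o(1)$ terms. A group contains at most $m^{1-a_K}$ values of $x_K$. So Lemma 12 gives
$$a_K\le r+\tfrac12\sum_{I\not\subseteq K}a_I\qquad(K\in\mathcal F).\tag{12}$$

*Chains.* Let $s_i$ be the right side of (12) for $K=J_i$. Then $s_n=r$ and $s_{i-1}=s_i+a_{J_i}/2\le\frac32s_i$. Hence $1\le s_0\le(3/2)^nr$.

*Bigrams $vw$.* Counting the choices of $v$ and $w$ separately gives $a_v+a_w\le1+r$. From (12) we have $a_{vw}\le r$ and $2\le2r+a_v+a_w+a_{vw}$. Hence $2\le1+4r$.

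*Trigrams $uvw$.* Counting the choices of $uv$ and $w$ separately gives $a_{uv}+a_w\le1+r$. Each $v$ has at most $2m^{a_v-a_{uv}}$ predecessors $u$ in the group. So choosing $vw$ and then $u$ gives $a_{vw}+a_{uv}\le a_v+r$.

From (12) we have $a_{uvw}\le r$ and $2a_{vw}\le3r+a_{uv}$. Therefore $3a_{vw}\le a_v+4r$, and
$$a_w+a_{uv}+a_{vw}+a_{uvw}\le1+\frac{a_v+10r}3 .$$
Substituting this in (12) for $K=\emptyset$ and for the view $v$ gives
$$3-4a_v\le16r,\qquad 5a_v-3\le16r .$$
Five times the first inequality plus four times the second is $3\le144r$.

For the lower bounds, we construct sources on which the counts usually identify the $n$-gram. A *digit of exponent $h$* ranges over $2\lceil m^h/\Lambda\rceil$ equally spaced points from $-1$ to $1$. Here $\Lambda$ is a large constant, on which the $O(\cdot)$ terms below do not depend. Let $\chi(\alpha)=\pm1$ alternate along this grid.

The word in each position is a tuple of digits, and positions given no digit hold a fixed word. In each case we specify the digits and a list of *terms*, one per digit, that together determine the $n$-gram.

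1. The position in $J_i\setminus J_{i-1}$ has one digit, of exponent $\frac13(\frac23)^{i-1}$. The terms are the digits.
2. The word $v$ is $\alpha_1$, and $w$ is $(\alpha_2,\alpha_3)$. The exponents are $\frac13,\frac7{24},\frac18$. The terms are $\alpha_1$, $\alpha_2$ and $\chi(\alpha_1)\alpha_3$.
3. Add to case 2 the word $u=(\alpha_4,\alpha_5)$, with exponents $\frac7{32},\frac1{96}$. The new terms are $\alpha_4$ and $\chi(\alpha_2)\alpha_5$.
4. The last four positions have one digit each, of exponents $\frac19,\frac29,\frac13,\frac13$. The terms are the digits.
5. The last three positions have one digit each, of exponent $\frac13$. The terms are the digits.

In every case the exponents sum to $1-\rho$.

Let $\beta_0$ be one more than the number of terms, and let $\beta(x)$ be $\beta_0$ plus the sum of the terms. Let $\lambda$ be proportional to $\beta$ on this product set and zero elsewhere, with total mass $m$. Let $k_J$ be $m$ divided by the number of fibers of $J$ in the support. Put $k=k_{[n]}$, which has order $m^\rho$.

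For large $\Lambda$, every $\lambda_x$ in the support is at least one. Pair the $n$-grams of the support within each row, lighter one first, and apply Lemma 10. Every estimator has average loss at least $c/k$, with $c$ absolute.

It remains to give a rule with much smaller loss. Let $\bar\beta_J(x)$ be the average of $\beta$ over the $J$-fiber of $x$ in the support. A term averages to zero unless $J$ contains all the positions on which it depends. Consequently, a term whose digit has exponent $h$ is a fixed linear combination of averages $\bar\beta_J$ with $J\in\mathcal F$ and $k_J\ge m^{2h}$.

In cases 1, 4 and 5, this combination is the difference between two nested views. In cases 2 and 3, the terms are recovered successively from the views $v,\ w,\ vw,\ uv,\ uvw$. Their values of $k_J$ are at least
$$m^{2/3},\quad m^{7/12},\quad m^{1/4},\quad m^{7/16},\quad m^{1/48},$$
as required.

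Estimate $\bar\beta_J(x)$ by $\beta_0c_J(x)/k_J$. Averaged over $\theta$ and $S$, the error has fourth moment $O(k_J^{-2})$. Indeed, the sampling noise and the perturbation of the fiber's mass each have fourth moment $O(k_J^2)$, and $\mathbb E(Z_\theta-m)^4=O(m^2)$.

Form the resulting estimate of each term, and round it to its grid, whose spacing is at least $\Lambda m^{-h}/2$. The views used satisfy $k_J\ge\max\{k,m^{2h}\}$. By the fourth-moment bound, the rounded term is wrong with probability $O(\Lambda^{-4})$, and its mean squared error is $O(1/(k\Lambda^2))$.

Let $\hat x$ be the $n$-gram with the rounded terms. The rule outputs $P_\theta(\hat x)/P_\theta(\hat x_\Gamma)$. On the support, this is exact if $\hat x=x$. Otherwise it is within a constant factor of the truth, and its relative error is at most a constant times $k^{-1/2}$ plus the errors in the terms. So the average loss on the support is $O(1/(k\Lambda^2))$.

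The rule must also avoid wasting mass outside the support. In cases 1–3, it outputs $\gamma$ whenever $c_{[n]}(x)=0$. In cases 4 and 5, it does so whenever $c_{[n-1]}(x)=0$ or $c_{\{n\}}(x)=0$. Every $x$ outside the support meets this condition. Inside the support the relevant means grow as a power of $m$, so the condition has negligible probability. This modification adds $o(1/m)$ to the expected loss.

For $\Lambda$ large enough, the regret is therefore at least $c/(2k)=\Omega(m^{-\rho})$. This completes the proof of Theorem 11. ∎
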